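# Where the iterated percentile bootstrap breaks down: relative coverage errors for a sub-exponential mean

Claude

*Autonomous unpublished manuscript*

We study one-sided bootstrap confidence limits for the mean of a distribution with finite variance. The limits are iterated a fixed number $k$ of times, and the nominal error probability satisfies $\alpha\to0$ and $\log(1/\alpha)=o(n)$. The percentile limit, and every iterate of the basic and studentized limits, has true error probability $\alpha^{1+o(1)}$ at all such levels. For each $k\ge1$, the iterated percentile lower limit has this property if and only if the moment generating function is finite somewhere to the right of the origin. For sub-exponential tails satisfying a regular variation condition, we find its exact error exponent. It breaks down at the critical rate found by Wood (2000) for the bootstrap distribution of the mean, multiplied by an explicit constant when $k=1$. Below that rate, and given more than $k+3$ moments, we find the asymptotic ratio of true to nominal error for $\log(1/\alpha)=O(n^{(k+1)/(k+3)})$. For lognormal data the percentile lower limit has vanishing relative error when $\log(1/\alpha)=o(n^{1/3})$, whereas each of its iterates fails beyond an explicit multiple of $(\log n)^2$.

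*Keywords:* calibration; double bootstrap; moderate deviations; percentile method; prepivoting

## 1. Introduction

Iteration, also called calibration or prepivoting, is the standard general device for improving the coverage of a bootstrap confidence limit; see Hall (1986), Beran (1987), Loh (1987) and Hall and Martin (1988). At a fixed level, and under moment and smoothness conditions, each iteration reduces the order of the one-sided coverage error by a factor $n^{-1/2}$. The iterated percentile method is particularly attractive because it needs no variance estimate (Lee and Young 1995), and Zrimšek and Štrumbelj (2024) put it forward as a general-purpose method. Its theoretical support concerns absolute errors. When the nominal error probability $\alpha$ is small, as in simultaneous inference, what matters is the ratio of the true error probability to $\alpha$.

Wood (2000) studied relative errors for *sub-exponential* distributions, those with finite variance whose moment generating function is infinite on at least one side of the origin. Under mild conditions, he showed that the bootstrap approximation to the tail of the sample mean breaks down at a critical rate determined by the tail of the population. For the lognormal this rate is of order $\log n$. He left open what follows for the coverage of bootstrap confidence limits, including iterated ones.

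The two questions are different. The accuracy of a bootstrap distribution is a property of typical samples; for results of that kind see also Hall (1990) and Jing *et al.* (2003). A confidence limit with small $\alpha$ fails only on rare samples, and these may contain very large observations.

Several authors have gone beyond typical samples. Robinson and Skovgaard (1998) bounded the probability that the bootstrap approximation is inaccurate. Fan *et al.* (2007) proved that, for bounded observations, the bootstrap-$t$ test has vanishing relative error when $\log(1/\alpha)=o(n^{1/2})$. Delaigle *et al.* (2011) and Liu and Shao (2014) gave related results, using exponential moments or truncation to reach exponentially small levels. Wu *et al.* (2026) treated a Gaussian multiplier bootstrap for self-normalized maxima under low-order moments. These papers concern a single round of resampling. We know of no published result on the relative coverage error of iterated percentile limits.

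We show that Wood's critical rate governs the coverage of every iterate of the percentile limit. It does not govern the percentile limit itself, nor the basic and studentized limits, however often these are iterated. Calibration can therefore turn a limit which is accurate far into the tail into one which is not.

The mechanism is as follows. A single large positive observation hardly changes the lower percentile limit, because a fixed proportion of resamples omit it. Calibration, however, centres the resamples at the sample mean, which does contain that observation. The percentile limit then appears very conservative, and calibration raises it by about the amount the observation contributes to the mean. The protection against large observations is lost.

Theorem 2.1 identifies the methods and distributions for which this failure occurs. Theorem 2.2 gives the error exponent under a regular variation condition, and Theorem 2.3 gives the relative error before the breakdown, under moment conditions. Examples are given in Section 3, auxiliary results in Section 4 and proofs of the theorems in Section 5. Section 6 discusses the scope of the results.

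## 2. Main results

Let $\mathscr X=(X_1,\dots,X_n)$ be a random sample from a distribution with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For $y\in\mathbb R^n$, write $\bar y$ for its mean and $y-c$ for $(y_1-c,\dots,y_n-c)$. Let $y^*$ be a resample of size $n$ drawn with replacement from $y$, with probability measure $P^*$. We consider three initial significance probabilities for the hypothesis of zero mean:

$$
\text{(P)}\ \ p_0(y)=P^*(\bar y^*\le0),\qquad
\text{(B)}\ \ p_0(y)=P^*(\bar y^*-\bar y\ge\bar y),\qquad
\text{(S)}\ \ p_0(y)=\bar\Phi\{T(y)\}.
$$

Here $\bar\Phi=1-\Phi$ is the standard normal tail function and $T(y)=\sum y_i/\{\sum(y_i-\bar y)^2\}^{1/2}$. For constant $y$, put $T=\infty$ if $\bar y>0$ and $T=-\infty$ otherwise. The iterates are

$$
p_{k+1}(y)=P^*\{p_k(y^*-\bar y)\le p_k(y)\},\qquad k\ge0.
$$

Since $p_k(\mathscr X-c)$ is non-decreasing in $c$, the set $\{c:p_k(\mathscr X-c)>\alpha\}$ defines a lower confidence limit. Its true error probability is

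$$
\beta_k=P\{p_k(\mathscr X-\mu)\le\alpha\}.
$$

Method (P) gives Efron's percentile limit for $k=0$ and the usual double bootstrap limit for $k=1$. Method (B) starts from the basic limit, which is built from the approximation studied by Wood. Method (S) gives the percentile-$t$ limit for $k=1$. Upper limits are obtained by a change of sign.

Throughout the paper $k$ is fixed and

$$
\alpha=\bar\Phi(x),\qquad x=x_n\to\infty,\qquad x=o(n^{1/2}).\tag{2.1}
$$

Define $h(u)=-\log\{u^2P(X_1-\mu>\sigma u)\}$, which tends to infinity because the variance is finite. We use two mutually exclusive conditions.

(C) $\mathrm E\exp(tX_1)<\infty$ for some $t>0$.

(R) The function $h$ is finite and regularly varying at infinity, with index $a\in[0,1)$.

Our first result assumes only that the variance is finite.

**Theorem 2.1.** *Consider the statement*

$$
\log\beta_k\sim\log\alpha\quad\text{for every sequence satisfying (2.1)}.\tag{2.2}
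$$

*(i) It holds for (B) and (S) with any $k\ge0$, and for (P) with $k=0$.*

*(ii) For (P) with any $k\ge1$, it holds if and only if (C) holds. If (C) fails, then $\liminf\log\beta_k/\log\alpha=0$ for some sequence satisfying (2.1).*

We next locate the failure. Under (R), let $\lambda_n\to\infty$ satisfy

$$
\tfrac12\lambda_n^2\sim h(n^{1/2}\lambda_n).
$$

The function $u^2/h(u)$ has a regularly varying asymptotic inverse (Bingham *et al.* 1987, Theorem 1.5.12). Hence $\lambda_n$ exists, is asymptotically unique, and equals $n^{a/(4-2a)+o(1)}$. In the cases treated by Wood, $\sigma\lambda_n$ is asymptotic to his critical rate. If $x/\lambda_n\to\gamma\in[0,\infty]$, then Potter's bounds (Bingham *et al.* 1987, Theorem 1.5.6) give

$$
x^{-2}h(un^{1/2}x)\to\psi(u):=\tfrac12\gamma^{a-2}u^a\in[0,\infty],\qquad u>0.\tag{2.3}
$$

**Theorem 2.2.** *Suppose that (R) holds and $x/\lambda_n\to\gamma\in[0,\infty]$. Then, for method (P),*

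$$
\frac{\log\beta_k}{\log\alpha}\to I_k(\gamma)=
\begin{cases}
\min\Big[1,\ \inf\limits_{0<u\le1}\{(1-u)^2+\gamma^{a-2}u^a\}\Big],&k=1,\\[2mm]
\min(1,\gamma^{a-2}),&k\ge2,
\end{cases}
$$

*where $I_k(0)=1$ and $I_k(\infty)=0$.*

The expression in braces exceeds 1 exactly when $\gamma^{a-2}>u^{1-a}(2-u)$, and the right-hand side is largest at $u=2(1-a)/(2-a)$. Thus $I_k(\gamma)<1$ if and only if $\gamma>\gamma_k$, where

$$
\gamma_1=(1-a/2)(1-a)^{-(1-a)/(2-a)},\qquad\gamma_k=1\quad(k\ge2).
$$

**Remark 2.1.** For Weibull tails, $I_1$ is also the exponent of $P\{n^{1/2}(\bar X-\mu)>\sigma x\}$; see Nagaev (1969) and Brosset *et al.* (2020, Theorem 3). On this scale the double bootstrap behaves like the normal-theory limit with *known* variance. Further iteration changes the exponent when $a>0$, but does not remove the breakdown.

Before the breakdown we can evaluate $\beta_k/\alpha$ itself. Let $\kappa_j$ be the $j$th cumulant of $(X_1-\mu)/\sigma$. Define a linear operator $D$ on polynomials in $\kappa_3,\kappa_4,\dots$ by the product rule and $D\kappa_j=\kappa_{j+1}-\frac j2\kappa_3\kappa_j$. Put $d_k=D^k\kappa_3$, so that

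$$
d_0=\kappa_3,\qquad d_1=\kappa_4-\tfrac32\kappa_3^2,\qquad d_2=\kappa_5-5\kappa_3\kappa_4+\tfrac92\kappa_3^3.
$$

Let $b=\frac16,\frac12,\frac13$ for (P), (B), (S), respectively.

**Theorem 2.3.** *Consider any of the three methods and any $k\ge0$. For (P) with $k\ge1$, assume either (C), or (R) together with $\limsup x/\lambda_n<\gamma_k$.*

*(i) If $\mathrm E|X_1|^p<\infty$ for some $p>k+3$, and $x=O(n^{(k+1)/(2k+6)})$, then*

$$
\beta_k/\alpha=\exp\{(-1)^{k+1}b\,d_k\,x^{k+3}n^{-(k+1)/2}\}\{1+o(1)\}.
$$

*(ii) If $\mathrm E|X_1|^p<\infty$ for some $p>2$, and $x=n^{o(1)}$, then $\beta_k/\alpha\to1$.*

**Remark 2.2.** For (S) with $k=0$ there is no resampling, and our statements are contained in Shao (1997), Jing *et al.* (2003) and Wang (2005). The quantities $d_0$ and $d_1$ occur in the fixed-level expansions of Hall (1988).

**Corollary 2.1.** *Consider method (P) with $k\ge1$. Suppose that (R) holds with $a<(k+1)/(k+2)$, that $\mathrm E|X_1|^p<\infty$ for some $p>k+3$, and that $x/\lambda_n\to\gamma<\infty$. Then*

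$$
\beta_k/\alpha\to1\ \text{ if }\gamma<\gamma_k,\qquad\beta_k/\alpha\to\infty\ \text{ if }\gamma>\gamma_k.
$$

*If $a<\frac12$, the uniterated limit satisfies $\beta_0/\alpha\to1$ in both cases.*

**Proof.** For any $j\ge0$, the inequality $a<(j+1)/(j+2)$ implies $\lambda_n=o(n^{(j+1)/(2j+6)})$. Now apply Theorems 2.2 and 2.3(i). □

## 3. Examples

In this section $\beta_k$ refers to method (P).

### 3.1. The lognormal case

Let $X_1=\exp\{\mathrm N(0,\tau^2)\}$. Then $h(u)\sim(\log u)^2/(2\tau^2)$, so that $a=0$, all $\gamma_k$ equal 1, and $\lambda_n\sim(\log n)/(2\tau)$. If $\log(1/\alpha)\sim\gamma^2(\log n)^2/(8\tau^2)$, then for every $k\ge1$,

$$
\beta_k\sim\alpha\quad(\gamma<1),\qquad\beta_k=\alpha^{\gamma^{-2}+o(1)}\quad(\gamma>1).
$$

In the range $(\log n)^2\ll\log(1/\alpha)\ll n^{1/3}$ we have $\beta_0\sim\alpha$, but $\beta_k=\alpha^{o(1)}$ for every $k\ge1$. By contrast, the $k$th iterates of (B) and (S) have vanishing relative error for $\log(1/\alpha)=o(n^{(k+1)/(k+3)})$.

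### 3.2. The Weibull case

Let $P(X_1>u)=\exp(-cu^a)$ with $0<a<1$. Then

$$
\lambda_n\sim(2c\sigma^a)^{1/(2-a)}n^{a/(4-2a)}.
$$

Here $\gamma_1<1$; for instance, $\gamma_1\approx0.945$ when $a=\frac12$. The uniterated limit loses its relative accuracy at $x\asymp n^{1/6}$, because $\kappa_3>0$. Iteration therefore shortens the zone of accuracy if $a<\frac12$ and lengthens it if $a>\frac12$. In the latter case, the order of the zone stops growing once $k>(2a-1)/(1-a)$.

### 3.3. The log-Weibull case

Let $P(X_1>u)=\exp\{-c(\log u)^r\}$ for $u\ge1$, with $r>1$. Then $a=0$, and every iterate breaks down at $\lambda_n\sim2^{(1-r)/2}c^{1/2}(\log n)^{r/2}$.

### 3.4. The $t$ distribution

With $\nu>2$ degrees of freedom, $h(u)\sim(\nu-2)\log u$ and $\lambda_n^2\sim(\nu-2)\log n$. Take $\alpha\asymp n^{-r}$. Then $\beta_0\sim\alpha$ for every $r>0$. For $k\ge1$, we have $\beta_k\sim\alpha$ if $r<\nu/2-1$, but $\beta_k=n^{1-\nu/2+o(1)}$ if $r>\nu/2-1$.

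For example, suppose that about $n^r$ true hypotheses, with $r>1$, are tested from independent $t_4$ samples, using a Bonferroni correction at a fixed overall level. The percentile test asymptotically controls the familywise error rate. For each of its iterates, that rate tends to one.

## 4. Auxiliary results

Define $R_k\in[-\infty,\infty]$ by $p_k=\bar\Phi(R_k)$, so that

$$
p_{k+1}(y)=P^*\{R_k(y^*-\bar y)\ge R_k(y)\}.\tag{4.1}
$$

Multiplying $y$ by a positive constant leaves $R_k(y)$ unchanged. Adding a positive constant does not decrease it, a property we call *monotonicity*.

Put $s=xn^{-1/2}$, and let $\delta\ge s$ be a sequence tending to zero. For a distribution $G$ and a sample $y$, define

$$
m_j(G)=s^{-2}\int u^j\,\mathrm dG(u),\qquad m_j(y)=x^{-2}\sum y_i^j.
$$

These agree when $G$ is the empirical distribution of $y$. A sequence of distributions is *tame* if its support lies in $[-C\delta,C\delta]$, $m_1=O(1)$ and $m_2\to1$. A sequence of samples is tame if its empirical distributions are. Under $P_G$, the vector $\zeta$ is a random sample of size $n$ from $G$. The letters $c$ and $C$ denote positive constants.

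All statements in this section concern arbitrary sequences indexed by $n$, and hold along subsequences. We may therefore assume that bounded quantities converge. For the same reason, each conclusion holds uniformly over any family which satisfies the hypotheses uniformly.

An event is *negligible* if its probability is $O(e^{-Cx^2})$ for every $C$. A binomial variable $N$ with mean $o(x^2)$ is $o(x^2)$ outside a negligible event, since $P(N\ge j)\le(e\,\mathrm EN/j)^j$.

For tame $G$, Taylor expansion shows that $x^{-2}\log\mathrm E\exp[tx^2\{m_1(\zeta)-m_1(G)\}]\to t^2/2$ for every real $t$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) then gives

$$
x^{-2}\log P_G[u\le\pm\{m_1(\zeta)-m_1(G)\}\le v]\to-u^2/2,\qquad0<u<v\le\infty.\tag{4.2}
$$

For fixed $j\ge2$, Bernstein's inequality gives

$$
P_G\{|m_j(\zeta)-m_j(G)|>u\}\le2\exp(-cx^2u^2/\delta^2),\qquad0<u\le1.\tag{4.3}
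$$

In particular, $|m_2(\zeta)-m_2(G)|\le\delta^{1/2}$ outside a negligible event.

**Lemma 4.1.** *For each method and each $k$, the following hold.*

*(i) If $y$ is tame and $m_1(y)\to z$, then $R_k^+(y)/x\to z^+$.*

*(ii) If $G$ is tame, $m_1(G)\to g$ and $t\to t_0>g^+$, then $x^{-2}\log P_G\{R_k(\zeta)\ge xt\}\to-(t_0-g)^2/2$.*

**Proof.** By monotonicity it suffices to prove (i) for $z>0$. For $k=0$ it follows from (4.2) for (P) and (B), and from $T/x=m_1/(m_2-s^2m_1^2)^{1/2}$ for (S).

Suppose that (i) holds for $k$. Outside a negligible event, $R_k^+(\zeta)/x=m_1(\zeta)^++o(1)$ whenever $m_1(\zeta)$ is bounded. So (ii) follows from (4.2). Applying (ii) to the empirical distribution of $y-\bar y$, and using (4.1), gives (i) for $k+1$. □

Call $y$ a *contamination* of a tame sample $y'$ if the two agree outside a set $\mathcal O$ of $N=o(x^2)$ indices. The values $y_i$, $i\in\mathcal O$, are arbitrary, and we call them outliers. Write

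$$
z=\lim m_1(y'),\qquad\Delta=N/x^2,\qquad A=x^{-2}\Big(\sum_{\mathcal O}y_i\Big)^+,\qquad V=x^{-2}\sum_{\mathcal O}y_i^2.
$$

Let $H$ be the empirical distribution of the $y_i$ with $i\notin\mathcal O$. Then $H$ is tame, $m_j(H)=m_j(y')+O(\Delta)$ for each $j$, and $m_1(y)\le m_1(H)+A+C\Delta$.

A resample avoids $\mathcal O$ with probability $(1-N/n)^n\ge e^{-2N}$, and is then a random sample from $H$. If $A=O(1)$, monotonicity gives

$$
p_{k+1}(y)\ge e^{-2N}P_G\{R_k(\zeta)\ge R_k(y)\},\tag{4.4}
$$

where $G$ is the tame translate of $H$ with $m_1(G)=-A-C\Delta$.

We also need three facts about the initial statistics, none of which restricts $A$. For (P),

$$
p_0(y)\ge e^{-2N}P_H\{m_1(\zeta)\le0\}.\tag{4.5}
$$

For (B), fix an integer $M\ge2$. With multinomial probability at least $e^{-O(N)}$, each positive outlier is drawn exactly $M$ times and no other outlier is drawn. Completing the remaining draws to a sample of size $n$ from $H$ alters their sum by $O(N)$. Hence

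$$
p_0(y)\ge e^{-O(N)}P_H\{m_1(\zeta)-m_1(H)\ge m_1(H)-(M-2)A+C_M\Delta\}.\tag{4.6}
$$

For (S), the Cauchy–Schwarz inequality gives

$$
A\le(\Delta V)^{1/2},\qquad m_1(y)=m_1(y')+O\{\Delta+(\Delta V)^{1/2}\},\qquad m_2(y)=m_2(y')+V+O(\Delta).\tag{4.7}
$$

It follows that $T(y)/x=z(1+V)^{-1/2}+o(1)$, whether or not $V$ is bounded.

**Lemma 4.2.** *For each method and any contamination, $R_0^+(y)/x\le z^++o(1)$. If $A=O(1)$, then $R_k^+(y)/x\le z^++kA+o(1)$.*

**Proof.** The first assertion follows from (4.2) and (4.5)–(4.7), with $M=2$. By (4.4) and Lemma 4.1(ii), $R_{k+1}^+(y)/x\le R_k^+(y)/x+A+o(1)$, which gives the second by induction. □

The next lemma uses resamples that repeat outliers many times.

**Lemma 4.3.** *Let $y$ be a contamination. Suppose that there are sequences $v>0$ and $K\ge l\ge1$ such that at least $l$ outliers lie in $[v,2v]$, where $l$ is an integer, and*

$$
x^2+\sum_{\mathcal O}|y_i|=O(Kv),\qquad K^2/l=o(x^2).
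$$

*For (P) and (S), suppose also that $-\log p_0(y)=O(K)$. Then $R_k^+(y)=o(x)$ for every $k$.*

**Proof.** The hypotheses imply that $v\to\infty$. Call a sequence $L\ge K$ *small* if $L(L/l)^\varepsilon=o(x^2)$ for some $\varepsilon>0$. Thus $K$ is small. If $L$ is small, we can choose a small integer sequence $J$ with $J/L\to\infty$, and then $L'=J\log(eJ/l)$ is small too.

Let $I$ be the indices of $l$ outliers in $[v,2v]$. Let $I'$ be the remaining indices with $|y_i|>v$, of which there are $O(K)$. The probability of exactly $J$ draws from $I$ and none from $I'$ is

$$
\binom nJ\Big(\frac ln\Big)^J\Big(1-\frac{l+|I'|}n\Big)^{n-J}\ge(l/J)^Je^{-O(K)}\ge e^{-O(L')}.
$$

Given this event, the other draws have expected sum $O(Kv)$ and expected sum of squares $O(Kv^2)$. By the inequalities of Chebyshev and Markov, their sum and sum of squares are of these orders with conditional probability at least $\frac12$. Also $\sum y_i=O(Kv)$ and $J=o(n)$. Thus, with probability at least $e^{-O(L')}$, the vector $Y=y^*-\bar y$ satisfies

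$$
\sum Y_i\asymp Jv,\qquad\sum(Y_i-\bar Y)^2\asymp Jv^2,\qquad\max|Y_i-\bar Y|=O(v).
$$

On this event $\bar Y>\bar y$, so for (B) we have $-\log p_0(y)=O(L')$. For all three methods, therefore, $-\log p_0(y)$ is of the order of a small sequence.

Now suppose that $-\log p_k(y)=O(L)$ with $L$ small, and put $x'=(JL)^{1/4}$. On the event above, rescale $Y$ so that $\sum(Y_i-\bar Y)^2=x'^2$. Its centred entries are then $O(x'J^{-1/2})=o(1)$, and its sum is of order $x'J^{1/2}\gg x'^2$. Translating it downwards until its sum is $2x'^2$ produces a sample which is tame with $x'$ in place of $x$, for a suitable $\delta$.

By Lemma 4.1 and monotonicity, $R_k(Y)\ge x'$ for large $n$. But $R_k^+(y)=O(L^{1/2})=o(x')$, and so $-\log p_{k+1}(y)=O(L')$. Since small sequences are $o(x^2)$, induction completes the proof. □

**Lemma 4.4.** *For (B) and (S), a contamination with $\liminf A>0$ satisfies $R_k^+(y)=o(x)$. Consequently, every contamination satisfies $R_k^+(y)/x\le z^++o(1)$.*

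**Proof.** Suppose that $\liminf A>0$. Let $v_1\ge v_2\ge\cdots$ be the positive outliers, with sum $\Pi$. Then $x^2+\sum_{\mathcal O}|y_i|=O(\Pi)$. Let $j$ maximize $i^{3/4}v_i$, and put $v=v_j$ and $K=(jN)^{1/2}$. Since $v_i\le(j/i)^{3/4}v$,

$$
\Pi\le4j^{3/4}N^{1/4}v\le4Kv.
$$

The $v_i$ with $j/2\le i\le j$ lie in $[v,2v]$. Their number $l$ lies in $[j/2,j]$, so $K^2/l\le2N$. Moreover, $\bar y=O(Nv/n)=o(v)$, whence $T(y)^2=O\{\Pi^2/(jv^2)\}=O(K)$. Lemma 4.3 now applies. The remaining case, $A\to0$, is covered by Lemma 4.2. □

The percentile method behaves differently, and the next lemma is the source of the breakdown.

**Lemma 4.5.** *Consider method (P) and a contamination $y$.*

*(i) Suppose that $z>0$, $N$ is bounded, the outliers are equal, and $A\ge u$ for a fixed $u>0$. Then $\liminf R_1(y)/x\ge z+u$, and $\liminf R_k(y)/x\ge u$ for $k\ge2$.*

*(ii) Suppose that $A=O(1)$ and $\max y_i\ge\eta x^2$ for a fixed $\eta>0$. Then $R_k(y)/x\le A+o(1)$ for $k\ge2$.*

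**Proof.** (i) We may take $y_i'=0$ on $\mathcal O$. Then $p_0(y)\le p_0(y')$, so $\liminf R_0(y)/x\ge z$.

Resample $y$ and $y'$ with the same indices. Put $c_0=\bar y'+s^2u\le\bar y$, $Y=y^*-c_0$ and $Y'=y'^*-c_0$. Then $R_k(y^*-\bar y)\le R_k(Y)$, and $Y'$ is a random sample from a tame distribution with $m_1=-u$. The number $j$ of draws from $\mathcal O$ is binomial with bounded mean.

Discard the event $|m_1(Y')+u|>2(z+u)$ and a negligible event; their total probability is eventually below $\exp\{-(z+u)^2x^2\}$. On the remaining event $Y'$ is tame, and $Y$ is a contamination of it with $j=o(x^2)$ equal outliers, each at least $cx^2$.

By Lemma 4.2, $R_0(Y)\ge R_0(y)$ requires $m_1(Y')\ge z-o(1)$. By (4.1) and (4.2), $\liminf R_1(y)/x\ge z+u$.

Now fix $\varepsilon\in(0,u)$ and suppose that $m_1(Y')\le-\varepsilon$. Then $p_0(Y)\ge\frac12e^{-2j}$, by (4.5). Hence $R_k^+(Y)=o(x)$ for every $k$: use Lemma 4.3 with $K=l=j$ if $j\ge1$, and Lemma 4.1 if $j=0$. So if $\liminf R_k(y)/x>0$, the inequality $R_k(Y)\ge R_k(y)$ requires $m_1(Y')>-\varepsilon$. By (4.2), $\liminf R_{k+1}(y)/x\ge u-\varepsilon$. Part (i) follows by induction.

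(ii) By Lemma 4.2 we can fix an integer $j\ge1$ with $j\eta/2>\limsup R_{k-1}(y)/x$. With probability at least $e^{-O(N)}$, the largest outlier is drawn exactly $j$ times and no other outlier is drawn. The resample then agrees, in its other $n-j$ places, with a random sample $\zeta$ from $H$.

Put $c_0=s^2\{m_1(H)+A+C\Delta\}\ge\bar y$. With conditional probability $\exp\{-(A+\varepsilon)^2x^2/2+o(x^2)\}$, the sample $\zeta-c_0$ is tame and has $m_1\in[\varepsilon,2\varepsilon]$. Part (i) then applies to $y^*-c_0$ with $u=j\eta/2$. Since $k-1\ge1$, it gives

$$
R_{k-1}(y^*-\bar y)\ge R_{k-1}(y^*-c_0)>R_{k-1}(y).
$$

Thus $R_k(y)/x\le A+\varepsilon+o(1)$ for every $\varepsilon>0$. □

The remaining results are needed only for Theorem 2.3. Fix an integer $q\ge3$, write $m=(m_1,\dots,m_q)$, and assume that

$$
x^2\delta^{q-1}\to0.\tag{4.8}
$$

Translating a distribution to have mean zero changes $m$ into $m^\circ$, where $m_j^\circ=\sum_{i=0}^j\binom jim_{j-i}(-s^2m_1)^i$ and $m_0=s^{-2}$. Each $m_j^\circ$ is a polynomial in $(m,s)$.

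Let $\Gamma$ be the set of $(m,s)$ with $m_1,m_2>0$ and $m_3=\dots=m_q=s=0$. Call a function $r(m,s)$ *regular* if it is infinitely differentiable near $\Gamma$ and equals $m_1m_2^{-1/2}$ on $\Gamma$.

For $\theta\in\mathbb R^q$, write $\theta(u)=\sum\theta_ju^j$, and let $e_j(\theta)$ be the coefficient of $u^j$ in $e^{\theta(u)}$. Define

$$
\Lambda=s^{-2}\log\Big\{1+s^2\sum_{j=1}^qe_j(\theta)m_j\Big\},\qquad w=\nabla_\theta\Lambda.
$$

Both extend smoothly to $s=0$. For regular $r$, or for $r=m_1$, consider the equations

$$
r(w,s)=t,\qquad\theta=\ell\,\nabla r(w,s)\tag{4.9}
$$

in the unknowns $(\theta,\ell)$. The gradient is taken in the first $q$ arguments.

Call $(t,m,s)$ a *base point* if $t>0$, $m=(0,v,0,\dots,0)$ with $v>0$, and $s=0$. There $\Lambda=v(\theta_2+\theta_1^2/2)$ and $w=(v\theta_1,v,0,\dots,0)$. Equations (4.9) then determine $\theta_1,\ell,\theta_2,\dots,\theta_q$ in turn, with a non-singular triangular Jacobian. For regular $r$ we obtain $\theta_1=tv^{-1/2}$ and $\ell=t$. For $r=m_1$ we obtain $\theta_1=\ell=t/v$.

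By the implicit function theorem, (4.9) has a smooth, locally unique solution near the base points. Define the *transform* of $r$ by

$$
\rho(t,m,s)=\{2(\theta\cdot w-\Lambda)\}^{1/2}.
$$

At base points it equals $t$ when $r$ is regular. The transform of $r=m_1$, denoted by $\rho_*$, equals $tv^{-1/2}$ there. The next result uses Cramér's method of exponential tilting; see Petrov (1995, Chapter 5).

**Proposition 4.1.** *Assume (4.8). Let $G$ be tame with $m_1(G)\to0$, and let $t\to t_0\in(0,\infty)$. Put*

$$
\mathcal D=\{t_0/2\le m_1(\zeta)\le2t_0,\ |m_2(\zeta)-m_2(G)|\le\delta^{1/2}\}.
$$

*If $r$ is regular or $r=m_1$, and $\rho$ is its transform, then*

$$
P_G[\mathcal D,\ r\{m(\zeta),s\}\ge t]\sim\bar\Phi[x\rho\{t,m(G),s\}].
$$

**Proof.** Let $\theta$ solve (4.9) at $(t,m(G),s)$. Then $\theta$ is bounded, $\theta_1\to t_0$ and $w\to(t_0,1,0,\dots,0)$. Put $\Lambda_G=s^{-2}\log\int e^{\theta(u)}\mathrm dG$. Since $s^{-2}\int|u|^{q+1}\mathrm dG=O(\delta^{q-1})$, both $\Lambda_G-\Lambda$ and its gradient are $o(x^{-2})$.

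Let $\tilde G$ have density proportional to $e^{\theta(u)}$ with respect to $G$. It is tame, with $m(\tilde G)=w+o(x^{-2})$ and $m_2(\tilde G)=m_2(G)+O(\delta)$. Set

$$
W=x^2\theta\cdot\{m(\zeta)-m(\tilde G)\},\qquad Q=x^2\sum_{j=2}^q\{m_j(\zeta)-m_j(\tilde G)\}^2.
$$

Then $\mathrm dP_G/\mathrm dP_{\tilde G}=\exp\{-x^2\rho^2/2-W+o(1)\}$.

Under $\tilde G$, the variable $W$ is a sum of independent centred terms of size $O(\delta)$, and its variance is asymptotic to $t_0^2x^2$. The Berry–Esseen error is therefore $O(\delta/x)$. Integration by parts gives, for any $u_n\to0$,

$$
\mathrm E_{\tilde G}(e^{-W};W\ge u_n)\sim\{(2\pi)^{1/2}t_0x\}^{-1}.\tag{4.10}
$$

On $\mathcal D$ we have $\partial r/\partial m_1\to1$ uniformly. So $r\ge t$ is equivalent there to $m_1\ge f(m_2,\dots,m_q)$, for a function $f$ with bounded second derivatives. By (4.9), at $(w_2,\dots,w_q)$ this function has value $w_1$ and partial derivatives $-\theta_j/\theta_1$. Taylor's theorem yields a sequence $\varepsilon_n\downarrow0$ such that, on $\mathcal D$,

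$$
W\ge CQ+\varepsilon_n\ \Longrightarrow\ r\ge t\ \Longrightarrow\ W\ge-CQ-\varepsilon_n.
$$

On $\mathcal D$ we also have $Q\le x^2$ for large $n$. By (4.3), $P_{\tilde G}(Q>u)\le2q\exp(-cu/\delta^2)$ for $0<u\le x^2$. Hence $P_{\tilde G}(Q>\delta)$ and $\mathrm E_{\tilde G}(e^{CQ};\delta<Q\le x^2)$ are both $O(e^{-c/\delta})$, which is $o(1/x)$ by (4.8).

Finally, $\{Q\le\delta,\ 0\le W\le x\}\subset\mathcal D$ for large $n$, and the event $W>x$ contributes at most $e^{-x}$ to (4.10). It follows that $\mathrm E_{\tilde G}(e^{-W};\mathcal D,r\ge t)$ is asymptotic to the right-hand side of (4.10). Since $\rho\to t_0$, Mills's ratio gives the result. □

When $r=m_1$, (4.2) and (4.3) allow us to drop $\mathcal D$:

$$
P_G\{m_1(\zeta)\ge t\}\sim\bar\Phi[x\rho_*\{t,m(G),s\}].\tag{4.11}
$$

Define $r_0=m_1(m_2^\circ)^{-1/2}$ for (S) and $r_0=\rho_*(m_1,m^\circ,s)$ for (B). For (P), use the formula for (B) with the odd-numbered coordinates of $m^\circ$ changed in sign. Recursively, let $\rho_k$ be the transform of $r_k$, and put

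$$
r_{k+1}(m,s)=\rho_k\{r_k(m,s),m^\circ,s\}.
$$

Each $r_k$ is regular. We abbreviate $r_k\{m(y),s\}$ to $r_k(y)$.

**Proposition 4.2.** *Assume (4.8). For each method and each $k$, the following hold.*

*(i) If $y$ is tame and $m_1(y)\to z>0$, then $R_k(y)/x=r_k(y)+o(x^{-2})$.*

*(ii) If $G$ is tame, $m_1(G)\to0$ and $t\to t_0\in(0,\infty)$, then $P_G\{R_k(\zeta)\ge xt\}\sim\bar\Phi[x\rho_k\{t,m(G),s\}]$.*

**Proof.** For $k=0$, part (i) is an identity for (S), and follows from (4.11) for (B) and (P).

Suppose that (i) holds for $k$. By (4.2), (4.3) and Lemma 4.1, the part of the event in (ii) outside $\mathcal D$ has probability $O(e^{-t_0^2x^2})$. On $\mathcal D$, part (i) holds uniformly. Changing $t$ by $o(x^{-2})$ changes $\bar\Phi(x\rho_k)$ by a factor $1+o(1)$, so Proposition 4.1 gives (ii). Applying (ii) to the empirical distribution of $y-\bar y$ gives (i) for $k+1$. □

For $\boldsymbol\mu=(\mu_2,\dots,\mu_q)$ with $\mu_2>0$, write $m[\boldsymbol\mu]=(0,\mu_2,s\mu_3,\dots,s^{q-2}\mu_q)$. We regard $\kappa_j$ and $d_k$ as functions of the central moments $\boldsymbol\mu$.

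**Lemma 4.6.** *For $k\le q-3$, and locally uniformly in $t>0$ and $\boldsymbol\mu$,*

$$
\rho_k(t,m[\boldsymbol\mu],s)=t+(-1)^kb\,d_k\,t^{k+2}s^{k+1}+O(s^{k+2}).\tag{4.12}
$$

**Proof.** Take $m=m[\boldsymbol\mu]$, and set $\mu_1=\mu_{q+1}=0$. We have $\partial e_i/\partial\theta_j=e_{i-j}$ for $i\ge j$, and this derivative is zero for $i<j$. For bounded $\theta$ it follows that

$$
w_j=s^{j-2}\{\mu_j+s\theta_1\mu_{j+1}+O(s^2)\}.
$$

Therefore $w^\circ=m[\hat{\boldsymbol\mu}]$, where

$$
\hat\mu_j=\mu_j+s\theta_1(\mu_{j+1}-j\mu_2\mu_{j-1})+O(s^2).\tag{4.13}
$$

The expression in parentheses is the derivative of the $j$th central moment under exponential tilting. Under such tilting, the derivative of each cumulant is the next cumulant. Hence, on polynomials in $\kappa_3,\dots,\kappa_{q-1}$,

$$
D=\mu_2^{-1/2}\sum_j(\mu_{j+1}-j\mu_2\mu_{j-1})\,\partial/\partial\mu_j.
$$

First let $k=0$. We have

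$$
\Lambda=\mu_2(\theta_2+\theta_1^2/2)+s\mu_3(\theta_3+\theta_1\theta_2+\theta_1^3/6)+O(s^2).
$$

Put $\tau=w_1\mu_2^{-1/2}$. Direct calculation gives $\theta\cdot w-\Lambda=\tau^2/2-s\kappa_3\tau^3/6+O(s^2)$ and $w_2=\mu_2(1+s\kappa_3\tau)+O(s^2)$. So every transform satisfies

$$
\rho=\tau-\tfrac16s\kappa_3\tau^2+O(s^2)=w_1w_2^{-1/2}+\tfrac13s\kappa_3\tau^2+O(s^2).
$$

Apply the first equality to $\rho_*$. It shows that the equation $r_0(w,s)=t$ reads

$$
t=w_1w_2^{-1/2}+c_0s\kappa_3t^2+O(s^2),
$$

with $c_0=\frac16,-\frac16,0$ for (P), (B), (S), respectively. The second equality now gives (4.12) with $b=\frac13-c_0$.

Suppose that (4.12) holds for some $k<q-3$. For $0\le u\le1$, put

$$
r^{(u)}(w,s)=\rho_k\{r_k(w,s),(1-u)m+uw^\circ,s\}.
$$

When $(t,m,s)$ is a base point, this function equals $w_1w_2^{-1/2}$ on $\Gamma$. Thus (4.9) can be solved for $r^{(u)}$, smoothly in $u$. Let $\rho^{(u)}$ be the resulting value of $\rho$. Clearly $\rho^{(1)}=\rho_{k+1}(t,m,s)$.

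The function $r^{(0)}$ is an increasing function of $r_k$. So its solution $\theta$ also solves (4.9) for $r_k$, at the level $t'=r_k(w,s)$ and with a rescaled $\ell$. By local uniqueness, $\rho^{(0)}=\rho_k(t',m,s)=t$.

Differentiating (4.9) in $u$ gives

$$
\frac{\mathrm d}{\mathrm du}\frac{(\rho^{(u)})^2}2=\theta\cdot\frac{\mathrm dw}{\mathrm du}=-\ell\,\frac{\partial r^{(u)}}{\partial u}(w,s).
$$

The left-hand side of (4.12) is smooth in $(t,\boldsymbol\mu,s)$, so the expansion may be differentiated in $\boldsymbol\mu$. Moreover, $\ell$, $r_k(w,s)$ and $\theta_1\mu_2^{1/2}$ all equal $t+O(s)$. By (4.13), the last display therefore equals

$$
(-1)^{k+1}b\,(Dd_k)\,t^{k+4}s^{k+2}+O(s^{k+3}).
$$

Integrating over $u$ proves (4.12) for $k+1$. □

**Lemma 4.7.** *Assume (4.8), and let $y$ be a contamination of $y'$ with $z>0$ and $N\ge1$. For (B) and (S), and for (P) with $k=0$,*

$$
R_k(y)/x\le R_k(y')/x+O(\Delta).
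$$

*For (P) with $k\ge1$ and $A\to0$, the same holds with $O(\Delta+A)$ in place of $O(\Delta)$.*

**Proof.** Errors of size $o(x^{-2})$ are $O(\Delta)$, so we may replace $R_k(y')/x$ by $r_k(y')$. For (P), (4.5) and (4.11) give $R_0(y)/x\le r_0(y')+O(\Delta)$, whatever the size of $A$. For (B) and (S), Lemma 4.4 disposes of the case $\liminf A>0$. From now on, then, $A\to0$.

For (B) and (S), we claim that for every fixed $M'$,

$$
R_0(y)/x\le r_0(y')-M'A+O(\Delta).\tag{4.14}
$$

For (B), this follows from (4.6) with $M>M'+2$ and from (4.11), since $\partial\rho_*/\partial t\to1$. For (S) with $\liminf V>0$, it holds because $\limsup T(y)/x<z$. For (S) with $V\to0$, (4.7) gives

$$
T(y)/x+M'A\le r_0(y')-zV/3+O\{\Delta+(\Delta V)^{1/2}\}\le r_0(y')+O(\Delta).
$$

Now suppose that $R_j(y)/x\le r_j(y')+\varepsilon_n$, where $\varepsilon_n\to0$ may have either sign. The distribution $G$ in (4.4) has $m(G)=m(y')^\circ+O(A+\Delta)$. Using Proposition 4.2(ii) and $\partial\rho_j/\partial t\to1$, we obtain

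$$
\begin{aligned}
R_{j+1}(y)/x&\le\rho_j\{r_j(y')+\varepsilon_n,m(G),s\}+O(\Delta)\\
&\le r_{j+1}(y')+\varepsilon_n\{1+o(1)\}+C(A+\Delta).
\end{aligned}
$$

The constant $C$ does not depend on the sequence $\varepsilon_n$, because all derivatives are evaluated near one base point. Applying this step $k$ times proves the result for (P). For (B) and (S), choose $M'$ in (4.14) larger than the accumulated coefficient of $A$. □

## 5. Proofs of theorems

We may take $\mu=0$ and $\sigma=1$. Put $\xi=s\mathscr X$, so that $\beta_k=P\{R_k(\xi)\ge x\}$. Let $\delta\ge s$ tend to zero slowly enough that

$$
\delta^{-2}\mathrm E(X_1^2;|X_1|>\delta/s)\to0.\tag{5.1}
$$

Let $\pi_n=P(|\xi_1|>\delta)$, and let $G$ be the distribution of $\xi_1$ given $|\xi_1|\le\delta$. By (5.1), $n\pi_n=o(x^2)$, and $G$ is tame with $m_1(G)\to0$.

Put $\mathcal O=\{i:|\xi_i|>\delta\}$. Form $\xi'$ by replacing each $\xi_i$, $i\in\mathcal O$, by an independent draw from $G$. Then $\xi'$ is a random sample from $G$, independent of $\mathcal O$ and of the outliers. Write

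$$
Z=m_1(\xi'),\qquad A_+=x^{-2}\sum_{\mathcal O}\xi_i^+\ge A.
$$

There is an event $\mathcal E$, with $P(\mathcal E^c)=O(e^{-x^2})$, on which $|Z|\le2$ and, uniformly, $m_2(\xi')\to1$ and $N=o(x^2)$. On $\mathcal E$, therefore, $\xi$ is a contamination of the tame sample $\xi'$.

**Proof of Theorems 2.1 and 2.2.** *Lower bounds.* We have $P(N=0)=e^{-o(x^2)}$. Considering the event $\{N=0,\ Z\ge1+\varepsilon\}$ and using Lemma 4.1, we obtain, for every method and every $k$,

$$
\beta_k\ge\exp\{-x^2/2+o(x^2)\}.\tag{5.2}
$$

By the definition of $h$,

$$
nP(\xi_1>v)=x^2v^{-2}e^{-h(v/s)},\qquad v>0.\tag{5.3}
$$

So, with probability $\exp\{-h(un^{1/2}x)+o(x^2)\}$, there is exactly one outlier and it exceeds $ux^2$. Intersect this event with $\{Z\ge(1-u)^++\varepsilon\}$, apply Lemma 4.5(i), and let $\varepsilon\to0$. For method (P) this gives

$$
\begin{aligned}
\beta_1&\ge\exp\{-h(un^{1/2}x)-(1-u)^2x^2/2+o(x^2)\},&&0<u\le1,\\
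\beta_k&\ge\exp\{-h(un^{1/2}x)+o(x^2)\},&&u>1,\ k\ge1.
\end{aligned}\tag{5.4}
$$

*Theorem 2.1(i).* By Lemmas 4.2 and 4.4, on $\mathcal E$ the inequality $R_k(\xi)\ge x$ requires $Z\ge1-o(1)$. Thus (4.2) gives the upper bound matching (5.2).

*Necessity of (C).* If (C) fails, there are $u_i\to\infty$ with $\varepsilon_i=h(u_i)/u_i\to0$. Put $n_i=\lceil u_i\varepsilon_i^{-1/2}\rceil$, which we may take to be increasing, and $x_{n_i}=u_i/(2n_i^{1/2})$. Along this subsequence $x=o(n^{1/2})$ and

$$
x^2\sim\tfrac14h(u_i)\varepsilon_i^{-1/2}\gg h(u_i)\to\infty.
$$

Complete it to any sequence satisfying (2.1). By (5.4) with $u=2$, we have $\log\beta_k=o(x^2)$ along $(n_i)$. The same bound, together with (2.3), proves Theorem 2.2 for $\gamma=\infty$.

*Upper bounds for (P) with $k\ge1$.* Assume either (R) with $\gamma<\infty$, or (C). In the latter case (2.3) holds with $\psi\equiv\infty$. Fix $u>0$ and $0<\tau<\tau'<\psi(u)/u$. For large $n$ and $1\le v\le ux^2$,

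$$
h(v/s)\ge\tau'v(ux^2/v)^{1-a'}\ \text{ under (R)},\qquad h(v/s)\ge cv/s\ \text{ under (C)}.
$$

The first bound holds for any fixed $a'\in(a,1)$, by Potter's bounds and (2.3). In either case $h(v/s)\ge\tau'v$. By (5.3) and integration by parts,

$$
n\mathrm E(e^{\tau\xi_1};1<\xi_1\le ux^2)\le(1+\tau)x^2\exp\Big\{-(1-\tau/\tau')\inf_{1\le v\le ux^2}h(v/s)\Big\}.
$$

The right-hand side is $o(x^2)$. It is $o(1)$ under (R), and also under (C) if $s\log x\to0$.

Put $\omega_n=n\mathrm E(e^{\tau(1+\xi_1^+)};|\xi_1|>\delta,\ \xi_1\le ux^2)$. By independence,

$$
\mathrm E\big(e^{\tau(N+x^2A_+)};\ N\ge1,\ \max\xi_i\le ux^2\big)\le e^{\omega_n}-1.\tag{5.5}
$$

We have shown that $\omega_n=o(x^2)$, and that $\omega_n\to0$ if $n\pi_n\to0$ and $s\log x\to0$.

Markov's inequality, (5.3) and (5.5) give

$$
\limsup x^{-2}\log P(A_+\ge u)\le-\psi(u).\tag{5.6}
$$

Fix $\varepsilon\in(0,1/k)$. Since $\psi(\eta)/\eta\to\infty$ as $\eta\to0$, (5.5) also provides an $\eta>0$ with

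$$
P(A_+>\varepsilon,\ \max\xi_i\le\eta x^2)=O(e^{-x^2}).
$$

Suppose that $R_k(\xi)\ge x$ on $\mathcal E\cap\{A_+\le1\}$. If $k=1$, Lemma 4.2 implies $Z^++A_+\ge1-o(1)$. We then partition the range $(\varepsilon,1]$ of $A_+$ into short intervals, and use (4.2), (5.6) and the independence of $Z$ and $A_+$. If $k\ge2$ and $\max\xi_i>\eta x^2$, Lemma 4.5(ii) implies $A_+\ge1-o(1)$. For every $k$, the event $A_+>1$ is covered by (5.6). Thus

$$
P\{R_k(\xi)\ge x,\ A_+>\varepsilon\}\le\exp[-\min\{2,J_k(\varepsilon)\}x^2/2+o(x^2)],\tag{5.7}
$$

where $J_1(\varepsilon)=\min_{\varepsilon\le u\le1}\{(1-u)^2+2\psi(u)\}$ and $J_k(\varepsilon)=2\psi(1)$ for $k\ge2$. On the other hand, Lemma 4.2 gives

$$
P\{R_k(\xi)\ge x,\ A_+\le\varepsilon\}\le\exp\{-(1-k\varepsilon)^2x^2/2+o(x^2)\}.
$$

Letting $\varepsilon\to0$ produces upper bounds which match (5.2) and (5.4). This proves Theorem 2.2 and the sufficiency of (C). □

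**Proof of Theorem 2.3.** In case (i), $ns^{k+3}=O(1)$. In case (ii), $s=n^{-1/2+o(1)}$. In both cases we can take $\delta=n^{-\eta}$ with $\eta>0$ so small that $ns^p\delta^{-p}\to0$. Then

$$
n\mathrm E(|\xi_1|^j;|\xi_1|>\delta)=o(\delta^j),\qquad0\le j\le p.\tag{5.8}
$$

In particular, (5.1) holds and $n\pi_n\to0$. Choose $q\ge k+3$ large enough for (4.8).

*The main term.* In case (i), (5.8) gives $m_j(G)=s^{j-2}\mathrm EX_1^j+o(x^{-2})$ for $j\le k+3$. For larger $j$, we have $x^2|m_j(G)|=O(\delta ns^{k+3})\to0$. By Lemma 4.6,

$$
\rho_k\{1,m(G),s\}=1+(-1)^kb\,d_ks^{k+1}+o(x^{-2}).
$$

In case (ii), the point $(1,m(G),s)$ is within $o(x^{-2})$ of a base point, so $\rho_k=1+o(x^{-2})$.

By Proposition 4.2(ii), $P\{R_k(\xi')\ge x\}$ has the asymptotic form claimed for $\beta_k$, and in particular is of order $\alpha$. Since $P(N=0)\to1$, independence gives the same form for $P\{R_k(\xi)\ge x,\ N=0\}$.

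*Samples with outliers.* It remains to show that $P\{R_k(\xi)\ge x,\ N\ge1\}=o(\alpha)$. We may work on $\mathcal E$.

First consider (P) with $k\ge1$. Under (R), pass to a subsequence on which $x/\lambda_n\to\gamma<\gamma_k$. Then, under either hypothesis, $J_k(\varepsilon)>1$ for every $\varepsilon$. So the probability in (5.7) is $o(\alpha)$ for each fixed $\varepsilon$, and hence for some sequence $\varepsilon_n\to0$. We may therefore restrict attention to $A_+\le\varepsilon_n$, and we put $U=N+x^2A_+$. In all other cases we make no restriction and put $U=N$.

On the events that remain, $U=o(x^2)$. By Lemmas 4.2 and 4.4, $R_k(\xi)\ge x$ requires $Z\ge\frac12$ for large $n$. Lemma 4.7 then shows that it requires

$$
R_k(\xi')\ge x-CU/x.
$$

Given the outliers, this event has probability at most $C'\alpha e^{C'U}$, by independence and Proposition 4.2(ii).

When $U=N$, we have $\mathrm E(e^{C'N};N\ge1)\le\exp(e^{C'}n\pi_n)-1\to0$. When $U=N+x^2A_+$, choose $u$ with $\psi(u)/u>C'$. The restriction $A_+\le\varepsilon_n$ eventually implies $\max\xi_i\le ux^2$. So (5.5), with $\tau=C'$, bounds the corresponding expectation by $e^{\omega_n}-1\to0$. □

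## 6. Discussion

At fixed levels, each iteration of the bootstrap improves the order of accuracy under standard conditions. At small levels its effect depends on the starting method. Iterates of the basic and studentized limits have the correct error exponent whenever the variance is finite. Iterates of the percentile limit have it at all moderate levels only under an exponential moment condition. A heavy right tail damages the *lower* limit, so this effect is distinct from the familiar undercoverage of upper limits for positively skewed data.

A simple safeguard is to use $\max(p_k,p_0/2)$ in place of $p_k$. Given more than three moments, Theorem 2.3 bounds its error probability by $\{2+o(1)\}\alpha$ for $x=o(n^{1/6})$.

Our results concern exact resampling probabilities, a fixed number of iterations and levels tending to zero. They cover two-sided intervals whose ends are calibrated separately. They do not cover joint calibration of both ends, and so do not by themselves explain the two-sided, small-sample findings of Lee and Young (1995). The behaviour of $\beta_k/\alpha$ at $\gamma=\gamma_k$, and the extension to smooth functions of means, remain open.
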